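# Superlinear Performance Guarantees for Event-Driven Power Control over Correlated Wireless Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor power control in a networked control system (NCS) whose plant state is sent over a Gauss–Markov Rayleigh fading channel. The objective is a weighted average of estimation error and transmit power. Zhang, Lau and Shi derived an event-driven policy from a continuous-time approximation of this Markov decision process (MDP). They bounded its loss by $O(\tau)$, where $\tau$ is the slot duration, assuming that the approximating PDE has a smooth solution and that the policy is stabilizing. We treat their error recursion with nondegenerate Gaussian plant noise and a quantization error of mean square at most $q^2$. We impose an explicit peak power condition, which is necessary for small $\tau$ except on its boundary. In this setting the PDE has a smooth solution, and for small $\tau$ and $q$ the policy keeps the error stable and loses $O(\tau^{4/3}\log(1/\tau)+q^2)$, in every dimension. The loss is $O(\tau^2+q^2)$ under a transversality condition, which we verify for scalar plants, decoupled plants and a class of normal plants. Conversely, every on-off policy loses at least $c\tau^2-O(q^2)$. For transversal plants and negligible quantization error, the exact order of the loss is therefore $\tau^2$.

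## I. Introduction

In a wireless NCS, a sensor spends transmit power to keep a remote controller informed of the plant state. Power is most useful when the estimation error is large and the channel is good. The best rule solves an average cost MDP on a continuous state space, so it is important to know how much a simpler rule loses.

Several works describe the optimal rule. The error-dependent power control formulation appears in [2]. For Markov channels, [3]–[5] prove existence of optimal policies and, for scalar plants, monotone or threshold structure. These works concern a fixed slot duration.

Other works bound the error made in passing between discrete and continuous time. Piecewise constant controls of general diffusions achieve order $1/4$ [6]. Near optimality under the average cost criterion is shown in [7], and bounds for discounted chains are derived from Taylor expansion in [8]. For ergodic jump problems, [9] obtains every order below $1/2$, with corrections under further smoothness. The cost of holding actions fixed is quantified in [10] for a jump problem whose optimal action varies continuously in time. In our problem the limiting feedback is discontinuous and the plant may be unstable.

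The closest work is that of Zhang, Lau and Shi [1]. They replace the Bellman equation by a PDE whose minimizer either transmits at peak power or stays silent. Their performance guarantee [1, Theorem 2] is

$$\tilde\theta^*-\theta^*=O(\tau)+O(\tau^2/2^{2R_{\min}}),$$

where $\tilde\theta^*$ is the cost of this policy, $\theta^*$ is the optimal cost, and the last term is the mean square quantization error. Solvability of both equations and admissibility of the policy are hypotheses there. We know of no later improvement of this rate.

In this paper we improve the rate for the same policy, under Assumptions 1 and 2 below. Remark 1 compares the two models.

- For every plant, $O(\tau)$ is replaced by $O(\tau^{4/3}\log(1/\tau))$. Solvability and stability of the error are proved (Theorems 1 and 3, Lemma 1).
- For transversal plants, $O(\tau)$ is replaced by $O(\tau^2)$. These include all scalar and all decoupled plants (Theorem 3, Lemma 4).
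- For every plant, no on-off policy beats order $\tau^2$, up to the quantization term (Theorem 4).

We do not settle whether order $\tau^2$ is attained for all plants. There are two technical challenges.

- **Challenges due to the switching surface.** The PDE has a kink where the sensor switches on, and a direct expansion does not give a uniform $O(\tau)$ Bellman residual there. We show that the excess is bounded by a telescoping term.
- **Challenges due to nearly tied decisions.** A greedy policy can be more accurate than its value function when near ties are rare. This is the action-gap principle of Farahmand [11], where rarity is a hypothesis. We have to derive it from the PDE, uniformly in $\tau$ and on an unbounded state space.

We also use the vanishing discount method [12], kernel splitting [13], one-dimensional sublevel set estimates [14], and a quantitative form of the monotonicity induction familiar from [4], [15].

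*Notations:* $|E|$ is the Lebesgue measure of a set $E$, and $u^+=\max(u,0)$. Positive constants $c,C$ and exponents $k$ may change from line to line. They depend on the system parameters, but not on $\tau$, $q$, the state or the policy. "Small" means below a threshold of the same kind.

## II. System Model

### A. Linear Stochastic Plant Model

The plant is $dx=(\tilde Fx+\tilde Gu)\,ds+\tilde W^{1/2}dB_s$, where $x\in\mathbb R^d$ and $B$ is a standard Brownian motion. Sampling with period $\tau$ gives

$$x(t+1)=Fx(t)+Gu(t)+w(t),\qquad F=e^{\tau\tilde F}.\tag{1}$$

The $w(t)$ are i.i.d. centered Gaussian vectors with covariance $\int_0^\tau e^{s\tilde F}\tilde We^{s\tilde F^T}ds$.

### B. Wireless Fading Channel Model

The channel coefficient $h(t)\in\mathbb C\cong\mathbb R^2$ obeys

$$h(t+1)=e^{-\tilde a\tau}h(t)+z(t),\qquad z(t)\sim\mathcal{CN}(0,1-e^{-2\tilde a\tau}),\tag{2}$$

where $\tilde a>0$ and the $z(t)$ are i.i.d. and independent of the plant noise. Put $\alpha=|h|^2$, and let $\gamma(t)=1$ indicate successful reception. Given the past, the current noises and the power $p(t)\in[0,p_{\max}]$,

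$$\Pr[\gamma(t)=0]=\exp\Big(-\frac{p(t)\tau\alpha(t)}{\kappa(R)B_W}\Big).\tag{3}$$

Here $B_W$ is the bandwidth and $\kappa(R)$ is a modulation constant.

### C. Estimation Error and Power Control Policies

We use the estimator of [1], which propagates its last estimate when nothing is received. Its error satisfies

$$\Delta(t)=\begin{cases}F\Delta(t-1)+w(t-1),&\gamma(t)=0,\\ e(t),&\gamma(t)=1,\end{cases}\tag{4}$$

where $e(t)$ is the error of a fixed causal quantizer. The state is $\chi_t=(\Delta(t),h(t))\in\mathbb R^n$, with $n=d+2$, and $\chi_0$ is deterministic.

Let $\mathcal F_t$ contain the history through slot $t$, including any randomization. Future noises are independent of $\mathcal F_t$. A *policy* chooses an $\mathcal F_t$-measurable power $p(t+1)$. It is *on-off* if it uses only the powers $0$ and $p_{\max}$.

**Assumption 1 (Noise and Quantization).** $\tilde W$ is positive definite. For some $q\in[0,1]$ and under every policy,

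$$\mathbb E\big[\|e(t)\|^2\,\big|\,\mathcal F_{t-1},w(t-1),h(t),\gamma(t)\big]\le q^2.\tag{5}$$

**Remark 1 (Relation to the Model of [1]).** The analysis in [1] uses both a per-slot noise covariance $\tilde W\tau+O(\tau^2)$ and a bound $\|w(t)\|=O(\tau)$. These are incompatible as $\tau\to0$ unless $\tilde W=0$. We keep the covariance, which produces the diffusion term of the PDE, and take the noise to be Gaussian and nondegenerate.

The quantization term in [1] comes from the estimate (5) with $q=O(\tau2^{-R_{\min}})$, where $R_{\min}$ is the smallest number of bits given to a coordinate. We assume (5) with a free parameter $q$, and we do not analyze any particular quantizer.

## III. Communication Power Problem Formulation

Fix a positive definite matrix $S$ and a power price $\lambda>0$.

**Problem 1 (Communication Power Optimization).** Find $\theta^*=\inf_\Omega J(\Omega)$, where the infimum is over all policies and

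$$J(\Omega)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\mathbb E^\Omega\big[\Delta^T(t)S\Delta(t)+\lambda p(t)\big].\tag{6}$$

We normalize by setting

$$b_t=\frac{p(t+1)}{\kappa(R)B_W},\qquad K=\frac{p_{\max}}{\kappa(R)B_W}>0,\qquad \ell=\lambda\kappa(R)B_W,\qquad f(\chi)=\Delta^TS\Delta .$$

Then $J$ is also the upper time average of $\mathbb E[f(\chi_t)+\ell b_t]$. Let $\rho_F$ be the largest real part of an eigenvalue of $\tilde F$.

**Assumption 2 (Peak Power).**

$$2\rho_F<\Lambda:=\sqrt{\tilde a^2+2\tilde aK}-\tilde a.\tag{7}$$

Assumptions 1 and 2 are in force in all the theorems and lemmas below.

**Remark 2 (Necessity).** If $2\rho_F>\Lambda$, then every policy has infinite cost for small $\tau$ (Appendix B). Condition (7) is a small-slot counterpart of the spectral condition of [16] for finite-state channels.

Let $P_s$ be the transition semigroup of the continuous-time pair $(\Delta,h)$ in the absence of transmissions. Its generator is

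$$\mathcal L\phi=(\tilde F\Delta)^T\nabla_\Delta\phi+\tfrac12\operatorname{Tr}(\tilde W\nabla_\Delta^2\phi)+\mathcal L_h\phi,\qquad \mathcal L_h\phi=\tfrac{\tilde a}2\operatorname{Tr}\nabla_h^2\phi-\tilde a\,h^T\nabla_h\phi.\tag{8}$$

On functions of $\alpha$ we have $\mathcal L_h=2\tilde a[\alpha\partial_\alpha^2+(1-\alpha)\partial_\alpha]$. Write $D\phi(\Delta,h)=\phi(\Delta,h)-\phi(0,h)$. For $q=0$, the transition operator of action $b$ is

$$\mathcal T^b\phi=P_\tau\big[\phi-(1-e^{-b\tau\alpha})D\phi\big].\tag{9}$$

We measure growth with the weights

$$\omega_k=(1+\alpha)^k(1+\alpha+\|\Delta\|^2).$$

The notation $\phi=O(\varepsilon\omega)$ means that $|\phi|\le C\varepsilon\omega_k$ everywhere, for some $C$ and $k$. Let $\nu$ be the uniform law on the unit ball of $\mathbb R^n$.

**Theorem 1 (Solution of the Optimality Equation).** *For small $\tau$, there are $\theta_\tau\in[0,C]$ and a continuous function $V_\tau$ such that*

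$$\tau\theta_\tau+V_\tau=\tau f+\min_{0\le b\le K}\big[\tau\ell b+\mathcal T^bV_\tau\big],\tag{10}$$

$$-C(1+\alpha)\le V_\tau\le C\omega_k,\qquad \nu(V_\tau)=0.\tag{11}$$

*The function $V_\tau$ is even in $\Delta$ and depends on $h$ only through $\alpha$.*

*Proof:* See Appendix B.

We denote by $\Omega_\tau$ a stationary policy that attains the minimum in (10).

## IV. Performance of the Event-Driven Power Control Solution

We first compare (10) with its continuous-time limit. We then locate the states where the two equations can prescribe different actions and bound the volume of that set. The performance gaps follow.

### A. Continuous-Time Approximation

The limiting equation is

$$\theta=f+\mathcal LV+\min_{0\le b\le K}b\,(\ell-\alpha DV).\tag{12}$$

This is the PDE of [1] for functions that do not depend on the quantizer parameters. Its channel terms are written with the generator of (2), whose coefficients differ from those printed in [1].

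The *switching function* $g$ and the *event-driven policy* $\tilde\Omega^*$ are

$$g=\alpha DV-\ell,\qquad b^*(\chi)=K\,\mathbf 1\{g(\chi)\ge0\}.\tag{13}$$

Thus (12) reads $\mathcal LV=\theta-f+Kg^+$. As in [1, Theorem 2], the policy uses the solution of the PDE. We make no claim about the further closed-form approximation proposed in [1].

**Lemma 1 (Solution of the PDE).** *Equation (12) has exactly one solution $(\theta,V)$ with $V\in\mathcal C^2$ satisfying conditions of the form (11). The function $V$ is even in $\Delta$, depends on $h$ only through $\alpha$, and has $\nabla V,\nabla^2V=O(\omega)$. Moreover,*

$$\|\nabla^2V(\chi)-\nabla^2V(\chi')\|\le C\omega_k(\chi)\,r\log(1/r)\quad\text{for }r=\|\chi-\chi'\|\le\tfrac12,\tag{14}$$

$$|DV|\le C\|\Delta\|^2(1+\alpha)^k,\qquad DV\ge\frac{c\|\Delta\|^2}{1+\alpha}-C(1+\alpha)^k.\tag{15}$$

**Lemma 2 (Perturbation Analysis).** *For small $\tau$,*

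$$|\theta_\tau-\theta|\le C\tau,\qquad V_\tau-V=O(\tau\omega).\tag{16}$$

*Proof of Lemmas 1 and 2:* See Appendix C.

### B. Structural Properties of the Event-Driven Policy

The loss from using action $b$ in state $\chi$ is

$$\Gamma(\chi,b)=f+\ell b-\theta_\tau+\tau^{-1}(\mathcal T^bV_\tau-V_\tau).\tag{17}$$

By (10), $\min_b\Gamma(\chi,b)=0$.

**Theorem 2 (Exact Optimality outside a Thin Layer).** *There are $C_1$ and $k_1$ with the following property. Let $E_\varepsilon=\{|g|\le\varepsilon\omega_{k_1}\}$. For small $\tau$ and $\chi\notin E_{C_1\tau}$, the action $b^*(\chi)$ is the unique minimizer in (10). Moreover,*

$$0\le\Gamma(\chi,b^*(\chi))\le C\tau\,\omega_{k_1}(\chi)\,\mathbf 1\{\chi\in E_{C_1\tau}\}.\tag{18}$$

*Proof:* See Appendix C.

**Definition 1 (Transversality).** The plant is *transversal*, for the given channel and cost parameters, if for some $c>0$ and $k$,

$$|g(\chi)|+\|\nabla g(\chi)\|\ge c(1+\|\chi\|)^{-k}\quad\text{for all }\chi.\tag{19}$$

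For $0<\varepsilon\le1/3$, put

$$\mu(\varepsilon)=\begin{cases}\varepsilon,&\text{if the plant is transversal},\\ \varepsilon^{1/3}\log(1/\varepsilon),&\text{otherwise}.\end{cases}\tag{20}$$

**Lemma 3 (Volume of the Layer).** *Every unit cube $\mathcal Q$ with center $(\Delta_0,h_0)$ satisfies*

$$|E_\varepsilon\cap\mathcal Q|\le(2+|h_0|^2)^k\mu(\varepsilon).$$

*Proof:* See Appendix D.

This bound does not grow with $\Delta_0$. For that reason second moments of the error will suffice, and nothing stronger than (7) is needed.

**Lemma 4 (A Class of Transversal Plants).** *If $\tilde W^{-1/2}\tilde F\tilde W^{1/2}$ is a normal matrix that commutes with $\tilde W^{1/2}S\tilde W^{1/2}$, then the plant is transversal.*

*Proof:* See Appendix E.

Lemma 4 covers all scalar plants and all *decoupled* plants, meaning those with $\tilde F,\tilde W,S$ diagonal. It also covers every normal $\tilde F$ when $\tilde W$ and $S$ are multiples of the identity.

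### C. Stability and Performance Gaps

Let $\tilde\theta^*=J(\tilde\Omega^*)$. The next two theorems are the main results.

**Theorem 3 (Performance Gap between $\tilde\theta^*$ and $\theta^*$).** *Under Assumptions 1 and 2, and for small $\tau$ and $q$, the policy $\tilde\Omega^*$ gives $\limsup_t\mathbb E\|\Delta(t)\|^2\le C$ and*

$$0\le\tilde\theta^*-\theta^*\le C\big(\tau^{4/3}\log(1/\tau)+q^2\big).\tag{21}$$

*If the plant is transversal, then*

$$\tilde\theta^*-\theta^*\le C(\tau^2+q^2).\tag{22}$$

*Proof:* See Appendix F.

**Theorem 4 (Lower Bound for On-Off Policies).** *Under Assumptions 1 and 2, and for small $\tau$ and $q$, every on-off policy $\Omega$ satisfies*

$$J(\Omega)-\theta^*\ge c\tau^2-Cq^2.\tag{23}$$

*The policy may be randomized and may depend on $\tau$ and on the whole history.*

*Proof:* See Appendix G.

**Remark 3 (Exact Order of the Gap).** Take $q=O(\tau2^{-R_{\min}})$, as in [1]. The gap is then $O(\tau^{4/3}\log(1/\tau))$ for every plant and $O(\tau^2)$ for transversal plants.

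If the plant is transversal and $q/\tau$ is small, (22) and (23) give

$$c\tau^2\le\tilde\theta^*-\theta^*\le C\tau^2.$$

In that case the rule (13), which does not depend on $\tau$, is order-optimal among all on-off policies. The remaining loss comes from the strict concavity of the success probability in the power, which favors intermediate powers in a layer of width of order $\tau$.

## V. Conclusion

Under Assumptions 1 and 2, the event-driven policy of [1] has a superlinear performance gap, apart from the quantization term. The exact order is $\tau^2$ for transversal plants, and no on-off policy has a better order. For the remaining plants, we have placed the gap between orders $\tau^2$ and $\tau^{4/3}\log(1/\tau)$, and its exact order is open.

## Appendix A: Preliminary Estimates

### A. Gaussian Estimates

Let $A=\operatorname{diag}(\tilde F,-\tilde aI_2)$. For $0<s\le2$, the kernel $P_s(\chi,\cdot)$ is Gaussian with mean $e^{sA}\chi$ and covariance between $csI$ and $CsI$. Differentiating its density gives

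$$\phi=O(\omega)\ \Longrightarrow\ \nabla^jP_s\phi=O(s^{-j/2}\omega),\qquad j=0,1,2,3.\tag{24}$$

If $\phi$ is also locally Lipschitz with $\nabla\phi=O(\omega)$, then $\nabla P_s\phi=e^{sA^T}P_s\nabla\phi$. So each derivative that can be moved onto $\phi$ removes a factor $s^{-1/2}$ from (24).

If $\phi\in\mathcal C^2$ and $\phi,\mathcal L\phi=O(\omega)$, Dynkin's formula gives

$$P_s\phi-\phi=\int_0^sP_r\mathcal L\phi\,dr=O(s\omega).\tag{25}$$

Put $\mathcal M\phi=P_\tau(e^{-K\tau\alpha}\phi)$. Keeping only the paths without a success shows that, for every policy and every $\phi\ge0$,

$$\mathbb E[\phi(\chi_{t+j})\mid\mathcal F_t]\ge\mathcal M^j\phi(\chi_t).\tag{26}$$

Throughout, $N=\lceil1/\tau\rceil$ and $r_\tau=e^{-2\tilde a\tau}$. Note that $P_\tau\alpha=\alpha+(1-r_\tau)(1-\alpha)\le\alpha+2\tilde a\tau$.

### B. Bounds That Are Uniform in $\tau$

**Lemma 5.** *Fix a sufficiently large $k$, and let $\tau$ be small.*

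*(a) Under every policy,*

$$\mathbb E[\omega_k(\chi_{t+1})\mid\mathcal F_t]\le(1-\tau)\omega_k(\chi_t)+C\tau(1+\|\Delta(t)\|^2).$$

*(b) For each ball $\mathcal B$ there is $c_{\mathcal B}>0$ such that, under every policy, $\Pr[\chi_{t+N}\in E\mid\mathcal F_t]\ge c_{\mathcal B}|E|$ whenever $\chi_t\in\mathcal B$ and $E\subset\mathcal B$.*

*(c) Given $c_0,C_0>0$, there is $\eta>0$ with the following property. Suppose that a policy and a function $U$ satisfy, from every initial state,*

$$\begin{gathered}-C_0(1+\alpha)-\eta\omega_k\le U\le C_0\omega_k,\\ \mathbb E[U(\chi_{t+1})\mid\mathcal F_t]\le U(\chi_t)+\tau\big[C_0-c_0\|\Delta(t)\|^2+\eta\omega_k(\chi_t)\big].\end{gathered}\tag{27}$$

*Then $\sup_t\mathbb E\omega_k(\chi_t)\le C\omega_k(\chi_0)$ and $\limsup_t\mathbb E\omega_k(\chi_t)\le C$. If also $q=0$ and the policy is stationary with kernel $\mathcal T$, then for every $\varepsilon>0$ and every $\phi$ with $\phi/\omega_k$ bounded,*

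$$\phi\le\mathcal T\phi+\varepsilon\tau\omega_k\ \Longrightarrow\ \phi-\nu(\phi)\le C\varepsilon\omega_k.\tag{28}$$

*Proof:* (a) A success has probability at most $K\tau\alpha(t+1)$. By (5), the left side is at most $P_\tau[\omega_k+K\tau(1+\alpha)^{k+1}]$. We have

$$\mathcal L(1+\alpha)^k\le-2\tilde ak(1+\alpha)^k+C(1+\alpha)^{k-1},\qquad \mathcal L\|\Delta\|^2\le2\|\tilde F\|\|\Delta\|^2+\operatorname{Tr}\tilde W.$$

If $2\tilde ak\ge2\|\tilde F\|+K+3$, it follows that

$$\mathcal L\omega_k+K(1+\alpha)^{k+1}\le-3\omega_k+\frac{C\omega_k}{1+\alpha}\le-2\omega_k+C(1+\|\Delta\|^2).$$

Both $\mathcal L^2\omega_k$ and $\mathcal L(1+\alpha)^{k+1}$ are at most $C\omega_k$ in absolute value. Expanding by (25) therefore leaves a remainder of at most $C\tau^2\omega_k$, and (a) follows.

(b) Use (26) with $j=N$, and note that $N\tau\in[1,2]$. The transition density of $P_{N\tau}$ is bounded below on $\mathcal B\times\mathcal B$. Given endpoints in $\mathcal B$, the Gaussian bridge has uniformly bounded second moments. By Jensen's inequality, the conditional mean of $\exp(-K\tau\sum_{j=1}^N\alpha(j))$ is then bounded below.

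(c) Let $Y=\omega_k+m(U+C_0(1+\alpha))$, where $mc_0$ is the constant $C$ of (a), and take $\eta=1/(2m)$. Then $\omega_k/2\le Y\le C\omega_k$ and

$$\mathbb E[Y(\chi_{t+1})\mid\mathcal F_t]\le(1-c\tau)Y(\chi_t)+C\tau.$$

This gives both moment bounds.

In the stationary case let $Q=\mathcal T^N$. Then $QY\le\varrho Y+C_2\mathbf 1_{\mathcal B}$, where $\varrho<1$, $C_2$ and the ball $\mathcal B\supset\operatorname{supp}\nu$ do not depend on $\tau$. By (b), the kernel $\hat Q=Q-\delta\mathbf 1_{\mathcal B}\otimes\nu$ is nonnegative for some fixed $\delta>0$. The function $Y'=Y+C_2/\delta$ satisfies

$$\hat QY'\le\varrho Y+C_2/\delta\le\varrho'Y'$$

with a fixed $\varrho'<1$, because $Y\ge1/2$.

Now let $\phi_0=\phi-\nu(\phi)$. Iterating the hypothesis of (28) $N$ times gives

$$\phi_0\le Q\phi_0+C\varepsilon\omega_k=\hat Q\phi_0+C\varepsilon\omega_k.$$

Iterating this inequality and summing the geometric series proves (28). ∎

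## Appendix B: Proof of Theorem 1 and Remark 2

In parts A–C we take $q=0$.

### A. The Peak Power Policy

Let $\zeta=\Lambda/(2\tilde a)$. Then $2\tilde a(\zeta^2+\zeta)=K$, so $(\mathcal L-K\alpha)e^{-\zeta\alpha}=-\Lambda e^{-\zeta\alpha}$.

Choose $\rho$ with $\max(0,2\rho_F)<\rho<\Lambda$, and $\Pi\succ0$ with $\tilde F^T\Pi+\Pi\tilde F\preceq\rho\Pi$. For $U=(e^{-\zeta\alpha}+\eta_0)\Delta^T\Pi\Delta$,

$$(\mathcal L-K\alpha)U\le\big[(\rho-\Lambda)e^{-\zeta\alpha}+\eta_0(\rho-K\alpha)\big]\Delta^T\Pi\Delta+C.$$

The bracket is at most $-\eta_0$ when $\alpha\ge(\rho+1)/K$. For small $\eta_0>0$, the same holds for the remaining $\alpha$.

Since $U(0,h)=0$, (25) gives $\mathcal T^KU=U+\tau(\mathcal L-K\alpha)U+O(\tau^2\omega)$. Hence the policy $b\equiv K$ satisfies (27) for small $\tau$.

### B. Discounted Value Functions

For $0<\beta\le1$, let $v_\beta$ be the optimal value for the stage cost $\tau(f+\ell b)$ and discount factor $e^{-\beta\tau}$. By part A, $0\le v_\beta\le C\omega_k/\beta$.

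The cost is nonnegative and continuous, the action set is compact, and $\mathcal T^b\phi(\chi)$ is continuous in $(\chi,b)$ for bounded measurable $\phi$. Under these conditions [12, Section 4.2], $v_\beta$ is the increasing limit of value iteration started at zero, and

$$v_\beta=\tau f+\min_b\big[\tau\ell b+e^{-\beta\tau}\mathcal T^bv_\beta\big]\tag{29}$$

has a stationary minimizer. Call its kernel $\mathcal T$. By (24), $v_\beta$ is continuous.

Taking $b=K$ in (29) and applying (28) gives $v_\beta-\nu(v_\beta)\le C\omega_k$.

For the lower bound, note that $v_\beta+\alpha\ge\tau f+\alpha$. So $v_\beta+\alpha$ attains its minimum $m\le C/\beta$ at some point $\bar\chi=(\bar\Delta,\bar h)$. At that point,

$$\mathcal Tv_\beta(\bar\chi)\ge m-P_\tau\alpha(\bar\chi)=v_\beta(\bar\chi)+(1-r_\tau)(|\bar h|^2-1).$$

Substitution in (29) gives

$$\tau f(\bar\chi)+e^{-\beta\tau}(1-r_\tau)(|\bar h|^2-1)\le\beta\tau m\le C\tau.$$

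Hence $\bar\chi$ lies in a ball independent of $\beta$ and $\tau$.

The function $y=v_\beta+\alpha-m$ is nonnegative and vanishes at $\bar\chi$. From $\mathcal Tv_\beta\le e^{\beta\tau}v_\beta$ and $m\le C/\beta$ we get $\mathcal Ty\le e^\tau y+C\tau$. Thus $\mathcal T^Ny(\bar\chi)\le C$, and Lemma 5(b) gives $\nu(y)\le C$. It follows that $v_\beta-\nu(v_\beta)\ge-\alpha-C$.

### C. Vanishing Discount

Fix $\tau$. By (24) and (29), the functions $v_\beta-\nu(v_\beta)$ are locally equicontinuous. Along a sequence $\beta\to0$ they converge locally uniformly to a function $V_\tau$, and $(1-e^{-\beta\tau})\nu(v_\beta)/\tau$ converges to some $\theta_\tau\in[0,C]$.

Dominated convergence in (29), which is uniform in $b$, gives (10). Part B gives (11). The two symmetries hold for all value iterates and pass to the limits. ∎

### D. Proof of Remark 2

Let $\zeta_\tau>0$ solve $\zeta_\tau=r_\tau u\varrho_\tau$, where $u=\zeta_\tau+K\tau$ and $\varrho_\tau=[1+(1-r_\tau)u]^{-1}$. A Gaussian integral gives $\mathcal Me^{-\zeta_\tau\alpha}=\varrho_\tau e^{-\zeta_\tau\alpha}$. As $\tau\to0$, we have $\zeta_\tau\to\zeta$ and $\varrho_\tau=1-\Lambda\tau+o(\tau)$.

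By (26) and the independence of the plant and channel noises, every policy satisfies

$$\mathbb E\|\Delta(t)\|^2\ge c\,e^{2\rho_Ft\tau}\varrho_\tau^te^{-\zeta_\tau\alpha(0)}\qquad(t\tau\ge1).$$

This grows exponentially if $2\rho_F>\Lambda$ and $\tau$ is small. ∎

## Appendix C: Proofs of Lemma 1, Lemma 2 and Theorem 2

### A. Existence and Regularity

Write (10) as $V_\tau=P_\tau V_\tau+\tau\Phi_\tau$, where

$$\Phi_\tau=f-\theta_\tau+\min_b\big\{\ell b-\tau^{-1}P_\tau[(1-e^{-b\tau\alpha})DV_\tau]\big\}=O(\omega).$$

Then $V_\tau=P_{j\tau}V_\tau+\tau\sum_{i<j}P_{i\tau}\Phi_\tau$. Take $j=\lceil s/\tau\rceil$ with $0<s\le1$. By (24), on each compact set,

$$|V_\tau(\chi)-V_\tau(\chi')|\le C\big(s^{-1/2}\|\chi-\chi'\|+s+\tau\big).$$

By the Arzelà–Ascoli argument, $(\theta_\tau,V_\tau)$ converges locally uniformly, along a sequence $\tau\to0$, to a pair $(\theta,V)$. The limit inherits (11) and the symmetries. Also $\Phi_\tau\to\Phi:=f-\theta-Kg^+$ locally uniformly. Therefore

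$$V=P_sV+\int_0^sP_r\Phi\,dr,\qquad 0<s\le1.\tag{30}$$

Take $s=1$. By (24), $V\in\mathcal C^1$ and $\nabla V=O(\omega)$. Hence $\Phi$ is locally Lipschitz with $\nabla\Phi=O(\omega)$, so that

$$\nabla^2P_s\Phi=O(s^{-1/2}\omega),\qquad \nabla^3P_s\Phi=O(s^{-1}\omega).$$

Thus $V\in\mathcal C^2$ and $\nabla^2V=O(\omega)$. Bound (14) follows from $\int_0^1\min(s^{-1/2},r/s)\,ds\le Cr\log(1/r)$. Differentiating (30) at $s=0$ gives (12).

Conversely, by (25), every solution in the class of Lemma 1 satisfies (30), and so has the same regularity.

### B. Proof of (15)

For $\|\Delta\|\le1$, the first bound follows from evenness and the Hessian bound. For $\|\Delta\|\ge1$, it follows from $V=O(\omega)$.

For the second bound, let $\bar V=V+C(1+\alpha)\ge0$. Since $DV=D\bar V\le\bar V$, we have $g^+\le\alpha\bar V$. Hence $(\mathcal L-K\alpha)\bar V\le C-f$. Apply Itô's formula, with localization, to the process $Z_s$ generated by $\mathcal L$, up to the time $s_0=1/(1+\alpha)$. This gives

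$$\bar V(\chi)\ge\int_0^{s_0}\mathbb E\big[e^{-K\int_0^s\alpha(Z_r)dr}\big]\,\mathbb Ef(Z_s)\,ds-C,$$

where we used the independence of the two components of $Z$. The first expectation is at least $e^{-K}$ by Jensen's inequality, and $\mathbb Ef(Z_s)\ge c\|\Delta\|^2$. Subtracting $\bar V(0,h)\le C(1+\alpha)^k$ proves (15).

### C. A Telescoping Bound for the Residual

Let $(\theta,V)$ be any solution in the class of Lemma 1. The product rule and (12) give

$$\mathcal Lg=\alpha\big(\theta-f+Kg^+-\mathcal L_hV(0,h)\big)+2\tilde a(1-\alpha)DV+2\tilde a\,h^T\nabla_hDV=O(\omega).\tag{31}$$

Hence $P_sg=g+O(s\omega)$, and Jensen's inequality gives

$$P_sg^+\ge(P_sg)^+\ge g^+-Cs\omega_k.$$

Use this with $\tau-s$ in place of $s$, and then apply $P_s$. The result is $P_\tau g^+\ge P_sg^+-C\tau\omega_k$ for $0\le s\le\tau$. With $\bar P=\tau^{-1}\int_0^\tau P_s\,ds$, we conclude that

$$g^+-C\tau\omega_k\le\bar Pg^+\le P_\tau g^++C\tau\omega_k.\tag{32}$$

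By (25), $\tau^{-1}(P_\tau V-V)=\theta-f+K\bar Pg^++O(\tau\omega)$. Also $\tau^{-1}P_\tau[(1-e^{-b\tau\alpha})DV]=b(g+\ell)+O(\tau\omega)$. Therefore

$$f+\ell b-\theta+\tau^{-1}(\mathcal T^bV-V)=K\bar Pg^+-bg+O(\tau\omega).$$

Since $bg\le Kg^+$, the left inequality of (32) gives, for all $b$,

$$\mathcal T^bV-V\ge\tau(\theta-f-\ell b-C\tau\omega_k).\tag{33}$$

Let $\mathcal T_*$ be the kernel of $\tilde\Omega^*$ for $q=0$, and put $U=V-\tau Kg^+$. We have $b^*g=Kg^+$ and $P_\tau g^+=\mathcal T_*g^++O(\tau\omega)$. So the right inequality of (32) gives

$$\mathcal T_*U-U\le\tau(\theta-f-\ell b^*+C\tau\omega_k).\tag{34}$$

### D. Proof of Lemma 2 and of Uniqueness

Let $\mathcal T_o$ be the kernel of $\Omega_\tau$ for $q=0$. Condition (27) holds for $(\mathcal T_o,V_\tau)$ by (10), and for $(\mathcal T_*,U)$ by (34).

Put $\phi_1=V-V_\tau$ and $\phi_2=V_\tau-U$. Comparing (33) and (34) with (10) gives

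$$\mathcal T_o\phi_1-\phi_1\ge\tau(\theta-\theta_\tau-C\tau\omega_k),\qquad \mathcal T_*\phi_2-\phi_2\ge\tau(\theta_\tau-\theta-C\tau\omega_k).$$

Average each inequality along its own chain. The left sides telescope, and the moment bounds of Lemma 5(c) give $|\theta_\tau-\theta|\le C\tau$.

Now (28) applies with $\varepsilon=C\tau$ and gives $\phi_i-\nu(\phi_i)\le C\tau\omega_k$ for $i=1,2$. Since $\nu(\phi_1)=0$ and $\phi_2=-\phi_1+O(\tau\omega)$, we obtain (16).

Every solution in the class is thus the limit of the same family $(\theta_\tau,V_\tau)$. This proves uniqueness. ∎

### E. Proof of Theorem 2

By (16) and (31), uniformly in $b$,

$$\partial_b\Gamma=\ell-P_\tau[\alpha e^{-b\tau\alpha}DV_\tau]=-P_\tau g+O(\tau\omega)=-g+O(\tau\omega).$$

Choose $C_1,k_1$ such that $|\partial_b\Gamma+g|\le C_1\tau\omega_{k_1}$. Outside $E_{C_1\tau}$, the function $\Gamma(\chi,\cdot)$ is strictly monotone and has its minimum at $b^*$. Inside $E_{C_1\tau}$, we have $|\partial_b\Gamma|\le2C_1\tau\omega_{k_1}$. Since $\min_b\Gamma=0$, (18) follows. ∎

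## Appendix D: Proof of Lemma 3

Let $H=2+|h_0|^2$. In this appendix, $u\lesssim v$ means $u\le H^kv$ with $k$ independent of $\mathcal Q$ and $\varepsilon$. Constant factors are absorbed because $H\ge2$.

Since $|\mathcal Q|=1$ and $\mu(\varepsilon)\ge\varepsilon$, we may assume $\varepsilon\le H^{-j}$ for any fixed large $j$.

### A. Cubes with Large Estimation Error

Suppose $\|\Delta_0\|^2\ge H^{k_2}$, with $k_2$ large. On $E_\varepsilon\cap\mathcal Q$ we then have $|g|\lesssim\varepsilon\|\Delta\|^2$. By (15), $DV\ge c\|\Delta\|^2/(1+\alpha)$ on $\mathcal Q$. The same bound holds for these $\Delta$ and all $h$ with $\alpha\le1$.

Along a ray $h=\sqrt\alpha\,e^{i\vartheta}$ with $\alpha\le1$,

$$\partial_\alpha g=DV+\tfrac12h^T\nabla_hDV\ge(c-C\sqrt\alpha)\|\Delta\|^2.$$

Fix a small constant $\alpha_1$ for which this is at least $c\|\Delta\|^2/2$ on $\alpha\le\alpha_1$. For fixed $\Delta$ and $\vartheta$, the values $\alpha\le\alpha_1$ that belong to $E_\varepsilon\cap\mathcal Q$ form a set of length $\lesssim\varepsilon$. The area element in $h$ is $\frac12d\alpha\,d\vartheta$, so this part has volume $\lesssim\varepsilon$.

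For $\alpha\ge\alpha_1$, we have $g\ge c\|\Delta\|^2$ once $k_2$ is large. Such points do not belong to $E_\varepsilon$ when $j$ is large. This settles these cubes for every plant.

### B. Preparations for the Remaining Cubes

Now let $\|\Delta_0\|^2\le H^{k_2}$. On $\mathcal Q$, the quantities $\|\chi\|$, $\|\nabla g\|$ and $\|\nabla^2g\|$ are $\lesssim1$. On $E_\varepsilon\cap\mathcal Q$ we have $|g|\lesssim\varepsilon$. By (14), the oscillations of $g$, $\nabla g$ and $\nabla^2g$ on a subcube of small side $r$ are $\lesssim r\log(1/r)$.

We use the following elementary estimate [14]. If $u\in\mathcal C^i$ on an interval and $|u^{(i)}|\ge m>0$, with $i\in\{1,2\}$, then $|\{|u|\le\varepsilon\}|\le C(\varepsilon/m)^{1/i}$.

Suppose that a fixed directional derivative of $g$ of order $i$ has absolute value $\gtrsim\delta$ throughout a subcube $\mathcal Q'$ of side $r$. Integrating the estimate over parallel chords gives

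$$|E_\varepsilon\cap\mathcal Q'|\lesssim r^{-1}(\varepsilon/\delta)^{1/i}\,|\mathcal Q'|.\tag{35}$$

Below, side lengths are rounded down to reciprocals of integers.

### C. Transversal Plants

By (19), $\|\nabla g\|\gtrsim1$ on $E_\varepsilon\cap\mathcal Q$ when $j$ is large. Partition $\mathcal Q$ into subcubes of side $H^{-j'}$, with $j'$ fixed and large. On every subcube that meets $E_\varepsilon$, (35) applies with $i=1$ and $\delta=1$. Summing gives $|E_\varepsilon\cap\mathcal Q|\lesssim\varepsilon$.

### D. General Plants

The PDE prevents $g$ from being too flat, except near an explicit surface. Let $\mathcal N=\{\chi\in\mathcal Q:|g|\le\ell/2\}$. On $\mathcal N$, (15) gives $\ell/2\le\alpha DV\lesssim\alpha\|\Delta\|^2$. Hence $\alpha\gtrsim1$ and $\|\Delta\|\gtrsim1$ there. Define

$$\psi=\alpha\big(f-\theta+\mathcal L_hV(0,h)\big)+2\tilde a\ell\,\frac{1+\alpha}{\alpha}.$$

Substituting $DV=(g+\ell)/\alpha$ in (31) gives

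$$\psi=-\mathcal Lg+K\alpha g^++\frac{2\tilde a}{\alpha}\big(h^T\nabla_hg-(1+\alpha)g\big).$$

Consequently,

$$|\psi|\lesssim|g|+\|\nabla g\|+\|\nabla^2g\|\quad\text{on }\mathcal N.\tag{36}$$

For fixed $h$, the condition $|\psi|\le\delta$ confines $\Delta^TS\Delta$ to an interval of length $2\delta/\alpha$. Since $1\lesssim\|\Delta\|\lesssim1$ on $\mathcal N$, the volume formula for ellipsoidal shells gives

$$|\mathcal N\cap\{|\psi|\le\delta\}|\lesssim\delta.\tag{37}$$

By (14), the oscillation of $\psi$ on a subcube of side $r$ contained in $\mathcal N$ is also $\lesssim r\log(1/r)$.

Fix $\delta\in[\varepsilon^{1/3},1]$. Partition $\mathcal Q$ into subcubes of side

$$r=H^{-j'}\delta/\log(1/\varepsilon).$$

For large fixed $j'$, we have $r\log(1/r)\le H^{-j'/2}\delta$, and every subcube that meets $E_\varepsilon$ lies in $\mathcal N$.

Suppose a subcube contains a point of $E_\varepsilon$ where $|\psi|>\delta$. At that point $|g|\lesssim\varepsilon\le H^{-2j/3}\delta$, so (36) gives $\|\nabla g\|+\|\nabla^2g\|\gtrsim\delta$. By the choice of $r$, some first or second directional derivative has absolute value $\gtrsim\delta$ on the whole subcube. By (35), $E_\varepsilon$ fills a fraction $\lesssim r^{-1}\sqrt{\varepsilon/\delta}$ of it.

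If also $|\psi|\le2\delta$ at that point, the subcube lies in $\mathcal N\cap\{|\psi|\le3\delta\}$. By (37), such subcubes have total volume $\lesssim\delta$. Therefore

$$|E_\varepsilon\cap\mathcal Q\cap\{\delta<|\psi|\le2\delta\}|\lesssim\sqrt{\varepsilon/\delta}\,\log(1/\varepsilon).$$

The fraction bound with $\delta=1$ shows that the part where $|\psi|>1$ has volume $\lesssim\sqrt\varepsilon\log(1/\varepsilon)$. By (37), the part where $|\psi|\le\varepsilon^{1/3}$ has volume $\lesssim\varepsilon^{1/3}$. Summing over $\delta=2^m\varepsilon^{1/3}\le1$, $m\ge0$, gives $|E_\varepsilon\cap\mathcal Q|\lesssim\varepsilon^{1/3}\log(1/\varepsilon)$. ∎

## Appendix E: Proof of Lemma 4

### A. Reduction to a Decoupled Plant

Condition (19) is unaffected by invertible linear changes of $\Delta$. We may therefore assume that $\tilde W=I$ and that $\tilde F$ is normal and commutes with $S$.

The symmetric part $F_s$, the skew part $F_a$ and $S$ then commute pairwise. The largest eigenvalue of $F_s$ is $\rho_F$, so (7) holds for $F_s$.

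Let $V$ solve (12) with $F_s$ in place of $\tilde F$. The rotations $e^{tF_a}$ preserve that equation. By uniqueness they preserve $V$, so $(F_a\Delta)^T\nabla_\Delta V=0$. Hence $V$ also solves (12) for $\tilde F$. After an orthogonal change of coordinates, it suffices to treat $\tilde F=\operatorname{diag}(a_i)$ and $S=\operatorname{diag}(s_i)$.

### B. Quantitative Monotonicity

Fix $i$, and let $\mathcal U$ be the class of functions that are even in $\Delta_i$ and nondecreasing in $|\Delta_i|$. This class is closed under sums, infima, limits and multiplication by nonnegative functions of $h$. It is also preserved by $P_\tau$, because the coordinates are independent and one-dimensional Gaussian convolution preserves this property.

Let $v^{(j)}$ be the value iterates for (29). Define functions of $h$ by

$$y_0=0,\qquad y_{j+1}=\tau s_i+e^{(2a_i-\beta)\tau}\mathcal My_j.$$

We claim that $u_j=v^{(j)}-y_j\Delta_i^2\in\mathcal U$. This is clear for $j=0$. If it holds for $j$, write

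$$\mathcal T^bv^{(j)}=\mathcal M(y_j\Delta_i^2)+P_\tau\big[(e^{-b\tau\alpha}-e^{-K\tau\alpha})y_j\Delta_i^2+e^{-b\tau\alpha}u_j+(1-e^{-b\tau\alpha})v^{(j)}(0,h)\big].$$

The second term belongs to $\mathcal U$. The first equals $e^{2a_i\tau}(\mathcal My_j)\Delta_i^2$ plus a function of $h$, and it does not depend on $b$. Minimizing over $b$ proves the claim for $j+1$.

Jensen's inequality gives $\mathcal M^m1\ge e^{-Km\tau(1+\alpha)}$. In the sum

$$y_j=\tau s_i\sum_{m<j}e^{(2a_i-\beta)m\tau}\mathcal M^m1,$$

keep the terms with $m\tau\le1/(1+\alpha)$. This gives $y_j\ge c/(1+\alpha)$ for $j>1/\tau$.

Let $j\to\infty$, then $\beta\to0$, then $\tau\to0$. We obtain $V-c\Delta_i^2/(1+\alpha)\in\mathcal U$. Since $i$ was arbitrary, $\|\nabla_\Delta V\|\ge c\|\Delta\|/(1+\alpha)$.

Where $|g|\ge\ell/2$, (19) is immediate. Elsewhere, (15) gives $\alpha\|\Delta\|^2\ge c(1+\alpha)^{-k}$, and hence

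$$\|\nabla g\|\ge\frac{c\,\alpha\|\Delta\|}{1+\alpha}\ge\frac{c}{\|\Delta\|(1+\alpha)^{k+1}}.$$

This proves (19). ∎

## Appendix F: Proof of Theorem 3

### A. Effect of Quantization

We first show that

$$|V_\tau(e,h)-V_\tau(0,h)|\le C\|e\|^2(1+\alpha)^k.\tag{38}$$

For $\|e\|\ge1$ this follows from (11). For $\|e\|\le1$, use (16) to write $\mathcal T^bV_\tau=P_\tau V+P_\tau\phi_b$ with $\phi_b=O(\tau\omega)$. By (24) and Lemma 1, the Hessian of $\mathcal T^bV_\tau$ is $O(\omega)$, uniformly in $b$. This function is even in $\Delta$, so it satisfies the bound (38). Minimizing in (10) preserves that bound.

By (5) and (38), under every policy,

$$\big|\mathbb E[V_\tau(\chi_{t+1})\mid\mathcal F_t]-\mathcal T^{b_t}V_\tau(\chi_t)\big|\le C\tau q^2(1+\alpha(t))^k.\tag{39}$$

Summing (17) gives

$$\frac1T\sum_{t<T}\mathbb E[f(\chi_t)+\ell b_t]=\theta_\tau+\bar\Gamma_T+\frac{V_\tau(\chi_0)-\mathbb EV_\tau(\chi_T)}{\tau T}+\epsilon_T,$$

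where $\bar\Gamma_T=T^{-1}\sum_{t<T}\mathbb E\Gamma(\chi_t,b_t)$ and $\limsup_T|\epsilon_T|\le Cq^2$.

By (11), $\mathbb EV_\tau(\chi_T)$ is bounded below. If $J(\Omega)<\infty$, summing Lemma 5(a) shows that the time averages of $\mathbb E\omega_k(\chi_t)$ are bounded. In that case $\mathbb EV_\tau(\chi_T)$ is bounded above along a subsequence. Hence every policy satisfies

$$\theta_\tau+\liminf_T\bar\Gamma_T-Cq^2\le J(\Omega)\le\theta_\tau+\limsup_T\bar\Gamma_T+Cq^2.\tag{40}$$

Since $\Gamma\ge0$, with equality under $\Omega_\tau$,

$$|\theta^*-\theta_\tau|\le Cq^2.\tag{41}$$

By (18) and (39), the policy $\tilde\Omega^*$ satisfies (27) with $U=V_\tau$ when $\tau$ and $q$ are small. Thus $\limsup_t\mathbb E\omega_k(\chi_t)\le C$ for each of the finitely many indices $k$ used below. This includes the stability claim.

### B. Gaussian Measure of the Layer

Let $\varepsilon=C_1\tau$ and $\phi=\omega_{k_1}\mathbf 1_{E_\varepsilon}$. Summing Lemma 3 over a lattice of unit cubes gives, for each fixed $j$ and all $m\in\mathbb R^n$,

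$$\int\phi(\chi)(1+\alpha)^je^{-c\|\chi-m\|^2}d\chi\le C\mu(\varepsilon)\omega_k(m).\tag{42}$$

In particular, $P_{N\tau}\phi\le C\mu(\varepsilon)\omega_k$.

For times shortly after a success, we claim that

$$P_s\phi(e,h)\le C\big(\mu(\varepsilon)+\|e\|^2\big)(1+|h|^2)^k,\qquad0\le s\le1.\tag{43}$$

For $\|e\|\ge1$ this follows from (24), so let $\|e\|<1$. On $E_\varepsilon$, (15) gives

$$\ell\le|g|+\alpha|DV|\le C(\varepsilon+\|\Delta\|^2)(1+\alpha)^k.\tag{44}$$

Let $C_3=4\sup_{0\le s\le1}\|e^{s\tilde F}\|^2$, and split $E_\varepsilon$ into two parts.

*1) The part where $\|\Delta\|^2\le\varepsilon+C_3\|e\|^2$.* Here (44) gives $\phi\le C(\varepsilon+\|e\|^2)(1+\alpha)^k$. Its contribution satisfies (43). This part also covers the case $s=0$.

*2) The remaining part.* Here (44) gives $\|\Delta\|^{-2}\le C(1+\alpha)^k$. With $m=e^{sA}(e,h)$, we also have $\|\chi-m\|\ge\|\Delta\|/2$. The transition density is therefore at most

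$$Cs^{-n/2}e^{-2c\|\chi-m\|^2/s}\le C\|\chi-m\|^{-n}e^{-c\|\chi-m\|^2}\le C(1+\alpha)^je^{-c\|\chi-m\|^2}$$

for some fixed $j$. Applying (42) proves (43).

### C. Time Spent in the Layer

Under $\tilde\Omega^*$, decompose according to the last success in the slots $t-N+1,\dots,t$. After that success, the state agrees with the process without transmissions that is driven by the same noises. If there is no success, the same holds from slot $t-N$. Since $\phi\ge0$, we may drop the requirement that no later success occurs. This gives

$$\mathbb E\phi(\chi_t)\le\mathbb EP_{N\tau}\phi(\chi_{t-N})+\sum_{j=0}^{N-1}\mathbb E\big[\gamma(t-j)\,P_{j\tau}\phi\big(e(t-j),h(t-j)\big)\big].$$

For large $t$, the first term is at most $C\mu(\varepsilon)$. By (3), (5) and (43), each summand is at most $C\tau(\mu(\varepsilon)+q^2)$. Since $N\tau\le2$,

$$\limsup_t\mathbb E\phi(\chi_t)\le C(\mu(\varepsilon)+q^2).$$

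Combining this with (18), (40) and (41) gives

$$\tilde\theta^*-\theta^*\le C\tau\mu(C_1\tau)+Cq^2.$$

By (20), this proves (21) and (22). ∎

## Appendix G: Proof of Theorem 4

### A. States Where Both On-Off Actions Lose

Consider the compact set

$$\mathcal R=\{0\le\Delta_1\le L,\ \ |\Delta_i|\le r\ (i\ge2),\ \ 1\le\alpha\le2\}.$$

By (15), we can fix $r$ small and $L$ large so that $g\le-\ell/2$ on the face $\Delta_1=0$ and $g\ge1$ on the face $\Delta_1=L$.

Let $\sigma(\chi)=\Gamma(\chi,K)-\Gamma(\chi,0)$. By (16), $\sigma=-KP_\tau g+P_\tau\phi$ for some $\phi=O(\tau\omega)$. By (24) and (31), on $\mathcal R$,

$$|\sigma+Kg|\le C\tau,\qquad\|\nabla\sigma\|\le C.$$

For small $\tau$, the function $\sigma$ therefore vanishes somewhere on every segment crossing $\mathcal R$ in the $\Delta_1$ direction. By the gradient bound, the set

$$E=\{\chi\in\mathcal R:|\sigma(\chi)|\le\tau\ell K^2/16\}$$

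has $|E|\ge c\tau$.

On $E$ we have $\alpha DV=\ell+O(\tau)$. Hence, uniformly in $\chi\in E$ and $b\in[0,K]$,

$$\partial_b^2\Gamma=\tau P_\tau[\alpha^2e^{-b\tau\alpha}DV_\tau]=\tau(\alpha\ell+o(1))\ge\tau\ell/2$$

for small $\tau$. Strong convexity gives

$$0\le\Gamma(\chi,K/2)\le\tfrac12\big[\Gamma(\chi,0)+\Gamma(\chi,K)\big]-\tau\ell K^2/16.$$

Together with the definition of $E$, this yields

$$\min\{\Gamma(\chi,0),\Gamma(\chi,K)\}\ge\tau\ell K^2/32\qquad(\chi\in E).\tag{45}$$

### B. Frequency of These States

Let $\Omega$ be an on-off policy. If $J(\Omega)>\theta_\tau+1$, then (23) follows from (41).

Otherwise, the upper time average of $\mathbb E\|\chi_t\|^2$ is at most $C$. By Markov's inequality, there is a fixed ball $\mathcal B\supset\mathcal R$ with

$$\liminf_T\frac1T\sum_{t<T}\Pr[\chi_t\in\mathcal B]\ge\frac12.$$

By Lemma 5(b), the lower time average of $\Pr[\chi_t\in E]$ is then at least $c|E|\ge c\tau$. By (45), $\liminf_T\bar\Gamma_T\ge c\tau^2$. Now (40) and (41) give (23). ∎
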